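# NEARLY OPTIMAL STRONG APPROXIMATION OF EMPIRICAL PROCESSES UNDER WEAK DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We extend the Komlós–Major–Tusnády approximation of the empirical process $n(F_n-F)$, up to powers of $\log n$, to weakly dependent stationary sequences in $\mathbb R^d$ with continuous marginals. For functions of iid innovations whose indicators have geometrically decaying physical dependence, one Kiefer process gives an almost sure uniform error $O((\log n)^{d+6})$. For geometrically absolutely regular sequences, a separate coupling for each $n$ gives an error $O((\log n)^{d+8})$ with high probability. If the dependence coefficients are $O(k^{1-p})$ for some $p>2$, both approximations hold with error $O(n^{1/p+\epsilon})$, and the exponent $1/p$ is optimal. The bounds carry over to kernel density estimators with kernels of bounded variation, and to their moduli of continuity.

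*Keywords and phrases.* Empirical process, strong approximation, physical dependence, absolute regularity, kernel density estimators, moduli of continuity.

## 1. Introduction

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^d$ with distribution function $F$. Its dependence is usually described either by mixing coefficients or through a representation

$$X_i=J\big((\varepsilon_{i+j})_{j\in\mathbb Z}\big),\tag{1.1}$$

with $J$ measurable and $\varepsilon_i$ iid. The causal processes of Wu [19] are those for which only $j\le0$ enter. We study

$$R_n(x)=n[F_n(x)-F(x)]=\sum_{i=1}^n\big[\mathbf 1_{\{X_i\le x\}}-F(x)\big],\qquad x\in\mathbb R^d,$$

where inequalities between vectors are coordinatewise.

For causal processes, Wu [20] bounded the oscillations of $R_n$. Wu, Huang and Huang [21] and Xiao and Yin [22] studied the oscillations of kernel density estimators. For iid real variables, such questions can be reduced to questions about a Gaussian process. Indeed, Komlós, Major and Tusnády [12] coupled $R_n$ with $\sqrt n$ times a Brownian bridge with error $O(\log n)$, and with a Kiefer process with error $O(\log^2n)$. The size of the error matters. An error $r_n$ is negligible for a kernel estimator with bandwidth $b_n$ when $r_n^2=o(nb_n^d)$, so a polylogarithmic error covers nearly all bandwidths.

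Under dependence the available errors are much larger. Berkes and Philipp [4] obtained $n^{1/2}(\log n)^{-c}$ under strong mixing, and Berkes, Hörmann and Schauer [2] obtained the same order for processes such as (1.1). Dedecker, Merlevède and Rio reached $n^{1/2-c}$ in [6]. In [7] they obtained $n^{1/p}$, up to logarithms, when the absolute regularity coefficients are $O(k^{1-p})$ with $2<p\le3$. This is the best general bound known to us. However fast the mixing, it stops at the exponent $1/3$ of Kiefer [11].

Optimal rates are known for partial sums of many dependent sequences [3, 14]; see also [23]. Neumann [16] coupled kernel estimators from mixing data with those from iid data. An account of couplings for iid vectors is given in [5].

In this paper we remove the barrier at $n^{1/3}$, assuming continuous marginals. Theorem 3.1 treats (1.1) and gives an almost sure approximation by a Kiefer process. Theorem 3.7 treats absolutely regular sequences and gives a coupling for each $n$. In both, the error is polylogarithmic when the coefficients decay geometrically. It is $O(n^{1/p+\epsilon})$ when they are $O(k^{1-p})$, for every $p>2$, and Proposition 3.9 shows that $1/p$ cannot be lowered. No joint or conditional densities are required.

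The proofs use the coupling of Eldan, Mikulincer and Zhai [9]: write a random vector as a stochastic integral, and replace the square root of its covariation by the square root of the expected covariation. Their bounds, which were applied to time series in [15], are Euclidean and grow with the dimension. We compare the two square roots in operator norm, which costs only logarithms. We also use an integral representation that is linear in the summands and preserves their dependence structure. For mixing sequences, the summands are corrections attached to a binary tree.

## 2. Conditions and notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the $\mathcal L^2$ norm. Constants $C,c>0$ do not depend on $n\ge2$ and may change at each occurrence.

A bound holds *with high probability* (whp) if, for each $A>0$, its constants can be chosen so that it fails with probability at most $Cn^{-A}$. Such statements are uniform in auxiliary parameters, so polynomially many of them hold simultaneously. Probability spaces are enlarged when needed, and couplings are composed through conditional distributions.

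Under (1.1), take an independent array $(\varepsilon_{i,j})$ of iid copies of $\varepsilon_0$. Let $X_i^{(m)}$ be obtained from $X_i$ by replacing $\varepsilon_{i+j}$ with $\varepsilon_{i,j}$ for all $|j|>m$. It has the law of $X_i$. It is a function of $\eta_{i-m},\dots,\eta_{i+m}$, where the variables $\eta_i=(\varepsilon_i,(\varepsilon_{i,j})_j)$ are iid. With a second subscript denoting the coordinate, put

$$\chi(m)=\max_{a\le d}\ \sup_{x\in\mathbb R}P\Big(\mathbf 1_{\{X_{0,a}\le x\}}\ne\mathbf 1_{\{X^{(m)}_{0,a}\le x\}}\Big).$$

This is a physical dependence coefficient for indicators, in the spirit of [2, 19].

For a general stationary sequence, $\beta(k)$ is the total variation distance between the joint law of $((X_i)_{i\le0},(X_i)_{i\ge k})$ and the product of its two marginals.

**Condition 2.1.**

(i) Each coordinate of $X_0$ has a continuous distribution function.

(ii) The sequence has the form (1.1), and $\chi(m)=O(m^{1-p})$ for some $p>2$.

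(iii) $\beta(k)=O(k^{1-p})$ for some $p>2$.

We always assume (i) and one of (ii), (iii). Applying the marginal distribution functions does not increase $\chi$ or $\beta$. In the proofs we therefore take $X_i\in(0,1]^d$ with uniform marginals.

*The Gaussian limit.* Let

$$\Lambda(x,y)=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(\mathbf 1_{\{X_0\le x\}},\mathbf 1_{\{X_k\le y\}}\big).$$

The terms are $O(|k|^{1-p})$, uniformly in $x,y$. Under (ii), this holds because $X_0^{(m)}$ and $X_k^{(m)}$ are independent for $2m<|k|$. Thus $\Lambda$ is the limit of the covariance of $R_n/\sqrt n$.

Let $\mathbb B$ be a centered Gaussian process with covariance $\Lambda$. Then

$$E|\mathbb B(x)-\mathbb B(y)|^2\le C\sum_{k\ge1}\min(|x-y|,k^{1-p})\le C|x-y|^\alpha,\qquad \alpha=\frac{p-2}{p-1}.$$

By Kolmogorov's theorem, we may take $\mathbb B$ Hölder continuous with index $\alpha/4$, with a Hölder constant having all moments. A *Kiefer process* is $\mathbb K(n,x)=\sum_{i=1}^n\mathbb B_i(x)$, where the $\mathbb B_i$ are iid copies of $\mathbb B$.

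*Reduction to a grid.* Let $g=\lceil(8/\alpha)\log_2n\rceil$, $w=2^{-g}$ and $\mathcal X=\{0,w,2w,\dots,1\}^d$. Whp, each $\mathbb K(k,\cdot)$ with $k\le n$ oscillates by at most $1$ on every grid cell. If $x^-\le x\le x^+$ are opposite corners of a cell, then

$$R_k(x^-)-dnw\le R_k(x)\le R_k(x^+)+dnw.$$

Hence, under any coupling, whp

$$\sup_x|R_k(x)-\mathbb K(k,x)|\le\max_{x\in\mathcal X}|R_k(x)-\mathbb K(k,x)|+C,\qquad k\le n.\tag{2.1}$$

*Dyadic factorization.* The next device is standard in discrepancy theory; see [13]. Consider all products of $d$ dyadic subintervals of $(0,1]$, open on the left and of length at least $w$. Let $e(u)$ be the vector of their indicators at $u$. For $x\in\mathcal X$, the box $(0,x]$ is a disjoint union of at most $(g+1)^d$ such products. Let $\theta_x$ be the $0$–$1$ vector marking them. Then

$$\mathbf 1_{\{u\le x\}}=\langle\theta_x,e(u)\rangle,\qquad|\theta_x|,\ |e(u)|\le(g+1)^{d/2}.\tag{2.2}$$

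The dimension of these vectors is polynomial in $n$, and $e$ takes $2^{gd}$ values.

*Comparison of covariances.* For covariance matrices with the same finite index set, let

$$\mathsf d(\Sigma,\Sigma')=\min\max_x\|Z(x)-Z'(x)\|_2,$$

where the minimum is over centered jointly Gaussian vectors $Z,Z'$ with covariances $\Sigma,\Sigma'$. This is a continuous metric, and $\mathsf d(c\Sigma,c\Sigma')=\sqrt c\,\mathsf d(\Sigma,\Sigma')$. For square integrable vectors $V,V'$ on one space, a Gaussian pair with their joint covariance shows that

$$\mathsf d(\operatorname{Cov}V,\operatorname{Cov}V')^2\le\max_x\operatorname{Var}\big(V(x)-V'(x)\big).\tag{2.3}$$

If the index set has polynomial size, a minimizing pair satisfies $\max_x|Z(x)-Z'(x)|\le C\,\mathsf d(\Sigma,\Sigma')\sqrt{\log n}$ whp.

*The matrix Bernstein inequality* [18, Theorem 1.6]. Let $Y_i$ be independent centered $D\times D$ matrices with $\|Y_i\|\le b$. Suppose that $\|\sum EY_iY_i^\top\|\le v$ and $\|\sum EY_i^\top Y_i\|\le v$. Then

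$$P\Big(\Big\|\sum Y_i\Big\|\ge y\Big)\le2D\exp\Big(-\frac{y^2/2}{v+by/3}\Big).$$

For $D$ polynomial in $n$, this gives

$$\Big\|\sum Y_i\Big\|\le C\big(\sqrt{v\log n}+b\log n\big)\quad\text{whp}.\tag{2.4}$$

In particular, let $P_i$ be independent and positive semidefinite, with $\|P_i\|\le b$ and $\|\sum EP_i\|\le\mu$. Then whp

$$\Big\|\sum(P_i-EP_i)\Big\|\le C\big(\sqrt{b\mu\log n}+b\log n\big),\qquad\Big\|\sum P_i\Big\|\le C(\mu+b\log n).\tag{2.5}$$

## 3. Main results

### 3.1. Functions of iid innovations

**Theorem 3.1.** *Assume Condition 2.1 (i) and (ii).*

(i) *If $\chi(m)=O(e^{-cm})$ for some $c>0$, then there is a Kiefer process such that*

$$\sup_{x\in\mathbb R^d}|R_n(x)-\mathbb K(n,x)|=O_{\rm a.s.}\big((\log n)^{d+6}\big).$$

(ii) *In general, for each $\epsilon>0$ there is a Kiefer process such that*

$$\sup_{x\in\mathbb R^d}|R_n(x)-\mathbb K(n,x)|=O_{\rm a.s.}\big(n^{1/p+\epsilon}\big).$$

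**Remark 3.2.** The sequence need not be mixing, and $\Lambda$ may be degenerate. The condition is one of short-range dependence, so the long-range case of [21, 22] is not covered. We have not optimized the powers of $\log n$.

We begin with a deterministic estimate.

**Lemma 3.3.** *Let $M\ge2$ and $\rho\ge1$. Let $Q,\bar Q$ be positive semidefinite with norms at most $M^2$, and put $H_\lambda=(\bar Q+\lambda)^{-1/2}$. If*

$$\|H_\lambda(Q-\bar Q)H_\lambda\|\le\rho/\sqrt\lambda\qquad\text{for }4\rho^2\le\lambda\le M^4,$$

*then $\|Q^{1/2}-\bar Q^{1/2}\|\le C\rho\log M$.*

*Proof.* The formula $\sqrt x=\pi^{-1}\int_0^\infty x(x+\lambda)^{-1}\lambda^{-1/2}d\lambda$ gives

$$Q^{1/2}-\bar Q^{1/2}=\frac1\pi\int_0^\infty\lambda^{1/2}\big[(\bar Q+\lambda)^{-1}-(Q+\lambda)^{-1}\big]d\lambda.$$

The bracket has norm at most $\min(\lambda^{-1},M^2\lambda^{-2})$. So the ranges $\lambda\le4\rho^2$ and $\lambda\ge M^4$ contribute $O(\rho)$.

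In the remaining range, $Y=H_\lambda(Q-\bar Q)H_\lambda$ has norm at most $1/2$. The bracket equals $H_\lambda[1-(1+Y)^{-1}]H_\lambda$, whose norm is at most $2\rho\lambda^{-3/2}$. Integrating finishes the proof. □

Call a map $\phi$ on $\mathbb R^L$ a *threshold function* if, for some ordering of the coordinates, $\phi(z)$ depends only on bits of the form

$$\omega_a=\mathbf 1_{\{z_a\le c_a(\omega_1,\dots,\omega_{a-1})\}},\qquad 1\le a\le L,$$

where the $c_a$ take values in $[-\infty,\infty]$. Let $\gamma$ be standard normal in $\mathbb R^L$. Any law with at most $2^L$ atoms is the law of a threshold function of $\gamma$: generate the binary digits of the atom's label one at a time.

Let $W$ be a Brownian motion in $\mathbb R^L$, independent of $\gamma$. For bounded measurable $\psi:\mathbb R^L\to\mathbb R^D$ and $0\le t<1$, define the $D\times L$ matrix

$$\mathcal D_t\psi=E\big[\psi(W_t+\sqrt{1-t}\,\gamma)\,\gamma^\top\,\big|\,W_t\big].$$

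It is linear in $\psi$, and $\|\mathcal D_t\psi\|\le\sup|\psi|$. If $\psi$ depends only on some of the coordinates, then $\mathcal D_t\psi$ depends only on those coordinates of $W_t$, and its other columns vanish.

**Lemma 3.4.** *Let $\phi:\mathbb R^L\to\mathbb R^D$ be a threshold function, with $L$, $D$ and $\sup|\phi|$ bounded by a fixed power of $n$. Put*

$$Q_t=(\mathcal D_t\phi)(\mathcal D_t\phi)^\top,\qquad\bar Q_t=EQ_t,\qquad H=(\bar Q_t+\lambda)^{-1/2}.$$

*Suppose that for some $\kappa\ge1/2$, and for each $t\in[0,1)$ and $\lambda\ge\log n$,*

$$\|H(Q_t-\bar Q_t)H\|\le C(\log n)^\kappa/\sqrt\lambda\quad\text{whp}.\tag{3.1}$$

*Then $S=\phi(\gamma)$ can be coupled with $Z\sim N(0,\operatorname{Cov}S)$ so that, for each fixed $\theta\in\mathbb R^D$,*

$$|\langle\theta,S-ES-Z\rangle|\le C|\theta|(\log n)^{\kappa+2}\quad\text{whp}.$$

*Proof.* Let $M=2+\sup|\phi|$ and realize $S$ as $\phi(W_1)$. Itô's formula for $E[S|W_t]$ gives

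$$S-ES=\int_0^1\frac{\mathcal D_t\phi}{\sqrt{1-t}}\,dW_t.$$

Adding unused coordinates, we may assume $L\ge D$. Take a measurable polar decomposition $\mathcal D_t\phi=Q_t^{1/2}O_t$, with $O_tO_t^\top$ the identity. By Lévy's theorem, $\widetilde W=\int O\,dW$ is a Brownian motion in $\mathbb R^D$. Following [9], define

$$Z=\int_0^1\frac{\bar Q_t^{1/2}}{\sqrt{1-t}}\,d\widetilde W_t.$$

Then $Z\sim N(0,\operatorname{Cov}S)$, and

$$S-ES-Z=\int_0^1\frac{Q_t^{1/2}-\bar Q_t^{1/2}}{\sqrt{1-t}}\,d\widetilde W_t.\tag{3.2}$$

We split this integral at $t_0=1-n^{-B}$, where $B$ is a large constant.

On $[t_0,1]$, the integrals for $S$ and for $Z$ both have second moment

$$E|S-E[S|W_{t_0}]|^2=\tfrac12E|\phi(\gamma)-\phi(\gamma')|^2.$$

Here $(\gamma_a,\gamma'_a)$ are iid pairs of standard normal variables with correlation $t_0$. A given number lies between $\gamma_a$ and $\gamma_a'$ with probability at most $\sqrt{1-t_0}$, since their sum and difference are independent. Considering the first bit that differs, we get

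$$P(\phi(\gamma)\ne\phi(\gamma'))\le L\sqrt{1-t_0}.$$

The second moment is therefore at most $2M^2Ln^{-B/2}$. Given $A$, choose $B$ so that this part of (3.2) has norm at most $1$ outside probability $Cn^{-A}$.

Now fix $t\le t_0$. The left side of (3.1) is nonincreasing in $\lambda$. Applying (3.1) at powers of two, we see that the hypothesis of Lemma 3.3 holds whp with $\rho=C(\log n)^\kappa$. Thus

$$\|Q_t^{1/2}-\bar Q_t^{1/2}\|\le C(\log n)^{\kappa+1}\quad\text{whp}.$$

This norm never exceeds $M$. Fubini's theorem and Markov's inequality give

$$\int_0^{t_0}\frac{\|Q_t^{1/2}-\bar Q_t^{1/2}\|^2}{1-t}\,dt\le C(\log n)^{2\kappa+3}\quad\text{whp}.$$

For $|\theta|=1$, this bounds the quadratic variation on $[0,t_0]$ of the $\theta$-component of (3.2). A continuous martingale $N$ starting at $0$ satisfies $P(|N_{t_0}|>y,\ \langle N\rangle_{t_0}\le v)\le2e^{-y^2/(2v)}$, and the lemma follows. □

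**Lemma 3.5.** *In the setting of Lemma 3.4, suppose that the coordinates are split into groups $z_1,z_2,\dots$ and that $\phi(z)=\sum_a\xi_a(z_a,z_{a+1})$ with $|\xi_a|\le1$. Then (3.1) holds with $\kappa=1/2$.*

*Proof.* Let $A_a$ be the block of columns of $\mathcal D_t\phi$ belonging to group $a$, so that $Q_t=\sum_aA_aA_a^\top$. Only $\xi_{a-1}$ and $\xi_a$ contribute to $A_a$. Hence $\|A_a\|\le2$, and the $A_a$ are independent within each residue class modulo $3$. Apply (2.5) to the matrices $HA_aA_a^\top H$ in each class, with $b=4/\lambda$ and $\mu=1$. □

Next we replace $X_i$ by $X_i^{(m)}$. In case (i) of Theorem 3.1, take $m=\lceil C_1\log n\rceil$ with $C_1$ large. In case (ii), take $m=\lceil n^{1/q}\rceil$ with $2<q<p$. Let $N(x)$ be the number of $i\in[1,n]$ for which $\mathbf 1_{\{X_i\le x\}}\ne\mathbf 1_{\{X_i^{(m)}\le x\}}$.

**Lemma 3.6.** *Outside an event of probability $O(n^{-c})$, the maximum of $N(x)$ over $\mathcal X$ is $0$ in case (i), and is at most $Cm(\log n)^C$ in case (ii).*

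*Proof.* Each coordinate can be treated separately, so let $d=1$. We have

$$P\big(\max_{\mathcal X}N>0\big)\le n(w^{-1}+1)\chi(m),$$

which settles case (i).

In case (ii), put

$$s=\lceil m^{(p-q)/2}\rceil,\qquad\ell_j=ms^j,\qquad u_i^j=X_i^{(\ell_j)}.$$

By the same union bound, there is a $j_0$ independent of $n$ with the following property. Outside probability $O(1/n)$, the variables $u_i^{j_0}$ and $X_i$ have the same indicators on $\mathcal X$ for all $i\in[1,n]$. It remains to compare $u^j$ with $u^{j+1}$ for $j<j_0$.

Integration over $x$ gives $E|X_i-u_i^j|\le\chi(\ell_j)$. So the expected number of $i\in[1,n]$ with $|X_i-u_i^j|>s^{-j-1}$ is at most

$$ns^{j+1}\chi(\ell_j)\le Cm^{1+q-p}s\le Cm/s.$$

Outside probability $O(1/s)$, it follows that for every $j<j_0$,

$$|u_i^{j+1}-u_i^j|\le2s^{-j-1}\quad\text{for all but at most }2m\text{ indices }i\in[1,n].\tag{3.3}$$

We shall use the scalar case of (2.5) in the following form. Consider a sum of indicators with mean $O(m)$, whose $i$th term depends only on $\eta_{i-\ell},\dots,\eta_{i+\ell}$. Divide the indices into consecutive blocks of length $\ell$, and truncate each block sum at $y\ge m$. Blocks in one residue class modulo $3$ are independent, so the truncated total is at most $Cy\log n$ whp.

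Let $M_j$ be the largest number of points $u_i^j$ that lie in one interval of length $s^{-j-1}$ and have indices among at most $\ell_{j+1}$ consecutive integers of $[1,n]$. To bound it, it suffices to consider the polynomially many intervals of length $2s^{-j-1}$ with endpoints in $s^{-j-1}\mathbb Z$ that meet $[0,1]$. Each count has mean at most $2m$. A block of length $\ell_j$ contributes at most $m$ if $j=0$. If $j\ge1$, it contributes at most $5M_{j-1}+2m$ on the event (3.3). By induction, outside probability $O(n^{-c})$,

$$M_j\le Cm(\log n)^{j+1},\qquad j<j_0.$$

Finally, fix $x\in\mathcal X$ and count the $i\in[1,n]$ for which the indicators of $u_i^j$ and $u_i^{j+1}$ at $x$ differ. The mean is at most $n[\chi(\ell_j)+\chi(\ell_{j+1})]\le Cm$. By (3.3), a block of length $\ell_{j+1}$ contributes at most $4M_j+2m$. Hence all these counts are at most $Cm(\log n)^{j+2}$, outside probability $O(n^{-c})$. Summing over $j<j_0$ proves the lemma. □

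*Proof of Theorem 3.1.* We first work on $[1,n]$, where $n$ is a large power of two.

*Step 1: a Gaussian coupling.* Use (2.2) in dimension $d+1$, with $i/n$ as the additional coordinate. Set

$$S=\sum_{m<i\le n-m}e\big(i/n,X_i^{(m)}\big),\qquad R'_k(x)=\langle\theta_{(k/n,x)},S-ES\rangle.$$

The vector $S$ depends only on $\eta_1,\dots,\eta_n$. Write $R_k^{(m)}$ for the empirical process of $(X_i^{(m)})$. Then $|R_k'-R_k^{(m)}|\le2m$ on $\mathcal X$ for $k\le n$.

Collect the $\eta_i$ into consecutive groups $\zeta_1,\zeta_2,\dots$ of length $2m$. Then

$$S=\sum_a\xi_a(\zeta_a,\zeta_{a+1}),\qquad|\xi_a|\le2m(g+1)^{(d+1)/2}.$$

The vector $S$ takes at most $2^{gdn}$ values. Its law is the average of its conditional laws given $\zeta_1$, which are points of a finite-dimensional simplex. By Carathéodory's theorem, we can replace the law of $\zeta_1$ by one with at most $2^{gdn}$ atoms without changing the law of $S$. Do the same for $\zeta_2,\zeta_3,\dots$ in turn. Each new $\zeta_a$ is a threshold function of its own $gdn$ normal variables.

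Lemmas 3.4 and 3.5 now apply after rescaling. They give a centered Gaussian array $Z$, with the covariance of $R'$, such that

$$\max_{k\le n}\max_{x\in\mathcal X}|R_k'(x)-Z(k,x)|\le Cm(\log n)^{d+7/2}\quad\text{whp}.\tag{3.4}$$

*Step 2: the covariance.* Let $\mathcal P_i=E[\,\cdot\,|\eta_j,j\le i]-E[\,\cdot\,|\eta_j,j<i]$ and

$$\Psi_i^{(\ell)}(x)=\sum_{|j-i|\le\ell}\mathcal P_i\mathbf 1_{\{X_j^{(\ell)}\le x\}}.$$

These are stationary martingale differences. Telescoping the projections gives

$$\Big|R_k^{(\ell)}(x)-\sum_{i=1}^k\Psi_i^{(\ell)}(x)\Big|\le C\ell.$$

So the covariance of $\Psi_0^{(\ell)}$ is the long-run covariance of the indicators of $(X_i^{(\ell)})$. This differs from $\Lambda$ by $O(\ell^{2-p})$. Similarly, by $4\ell$-dependence,

$$\|\Psi_0^{(2\ell)}(x)-\Psi_0^{(\ell)}(x)\|_2^2=\lim_{k\to\infty}\frac{\operatorname{Var}\big(R_k^{(2\ell)}(x)-R_k^{(\ell)}(x)\big)}k\le C\ell\,[\chi(\ell)+\chi(2\ell)].$$

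Along $\ell=2^jm$, the $\Psi_i^{(\ell)}$ therefore converge in $\mathcal L^2$ to martingale differences $\Psi_i$ with covariance $\Lambda$. For $k\le n$,

$$\Big\|R_k'(x)-\sum_{i=1}^k\Psi_i(x)\Big\|_2\le Cm+C\sqrt n\sum_{j\ge0}\sqrt{2^jm\,\chi(2^jm)}\le Cm.$$

The partial sums of $\Psi_i$ have exactly the covariance of $\mathbb K$. By (2.3), we may replace $Z$ in (3.4) by a Kiefer process. Lemma 3.6 and (2.1) then give, outside probability $O(n^{-c})$,

$$\max_{k\le n}\sup_x|R_k(x)-\mathbb K(k,x)|\le\begin{cases}C(\log n)^{d+9/2}&\text{in case (i)},\\ Cn^{1/q}(\log n)^C&\text{in case (ii)}.\end{cases}\tag{3.5}$$

Here $\mathbb B_1,\dots,\mathbb B_n$ can be realized as a function of $S$ and an independent uniform variable.

*Step 3: all $n$ at once.* Apply this construction on each interval $(2^r,2^{r+1}]$ with $r$ large, using a new uniform variable each time. The vectors $S$ for different intervals depend on disjoint sets of the $\eta_i$. Hence all the resulting $\mathbb B_i$ are independent. Choose the finitely many remaining $\mathbb B_i$ independently.

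The failure probabilities in (3.5) are summable in $r$. By the Borel–Cantelli lemma, the accumulated error is almost surely $O((\log n)^{d+11/2})$ in case (i), and $O(n^{1/q}(\log n)^C)$ in case (ii). Taking $q$ close to $p$ completes the proof. □

### 3.2. Absolutely regular sequences

We now assume no representation of the form (1.1).

**Theorem 3.7.** *Assume Condition 2.1 (i) and (iii). For every $A>0$ there is a constant $C$ with the following property. If the integers $n\ge2$ and $m\ge1$ satisfy*

$$n\sum_{k>m}\beta(k)\le m^2,\tag{3.6}$$

*then $R_n$ can be coupled with $\mathbb B$ so that*

$$P\Big(\sup_{x\in\mathbb R^d}|R_n(x)-\sqrt n\,\mathbb B(x)|>Cm(\log n)^{d+7}\Big)\le\frac{2n\beta(m)}m+Cn^{-A}.$$

*In particular, for each large $n$ there are couplings as follows.*

(i) *If $\beta(k)=O(e^{-ck})$ for some $c>0$, the error is at most $C(\log n)^{d+8}$ outside probability $O(n^{-A})$.*

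(ii) *In general, the error is at most $Cn^{1/p}(\log n)^{d+8}$ outside probability $O((\log n)^{-p})$.*

Unlike the couplings of Theorem 3.1 and of [7], this one depends on $n$. We do not prove an approximation by a single Kiefer process at these rates under absolute regularity alone.

We need a substitute for Lemma 3.5. Regard the dyadic subintervals $I$ of $\{1,\dots,2^h\}$ as the vertices of a binary tree. A vertex of length $2^j$ has *level* $j$, and there are $r_j=2^{h-j}$ such vertices. The two children of $I$ are denoted by $I'$ and $I''$.

**Lemma 3.8.** *In the setting of Lemma 3.4, suppose that the coordinates are split into groups $z_I$ of equal size, indexed by this tree, where $2^h\le n$. Let $\phi=\sum_I\xi_I$, where $|\xi_I|\le1$ and $\xi_I$ depends only on $(z_K)_{K\subseteq I}$. Suppose that $\phi$ is unchanged when the groups are permuted by an automorphism of the rooted tree. Then (3.1) holds with $\kappa=4$.*

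*Proof.* Cancellation between levels may make $\bar Q_t$ small, so we first replace the $\xi_I$ by orthogonal terms of Hoeffding type.

Center each $\xi_I$. This does not change $\mathcal D_t\phi$, and now $|\xi_I|\le2$. Let $E_I$ denote Gaussian integration over all groups $z_K$ with $K\not\subseteq I$. Put

$$\zeta_I=(E_I-E_{I'}-E_{I''})\phi,$$

with $\zeta_I=E_I\phi$ at the leaves. Then

$$\phi=\sum_I\zeta_I,\qquad E_{I'}\zeta_I=E_{I''}\zeta_I=0.$$

A term $\xi_K$ contributes to $\zeta_I$ only if $K\supseteq I$. Hence $|\zeta_I|\le6(h+1)$.

Fix $t$ and $\lambda$, and let

$$A_I=H\mathcal D_t\zeta_I,\qquad\Gamma_I=\sum_{K\subsetneq I}A_K,\qquad b=36(h+1)^2/\lambda.$$

Thus $\|A_I\|^2\le b$. If $I$ and $K$ are disjoint, then $A_IA_K^\top=0$, because their nonzero columns are different.

If $K\subsetneq I$, say $K\subseteq I'$, then $EA_IA_K^\top=0$. Indeed, $A_K$ involves only the columns and the coordinates of $W_t$ in the subtree of $I'$. Averaging these columns of $A_I$ over the other coordinates of $W_t$ gives the corresponding columns of $H\mathcal D_t(E_{I'}\zeta_I)$, which vanish. Consequently,

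$$\sum_IEA_IA_I^\top=H\bar Q_tH,\qquad\|H\bar Q_tH\|\le1,\tag{3.7}$$

and

$$H(Q_t-\bar Q_t)H=\sum_I\big(A_IA_I^\top-EA_IA_I^\top\big)+\sum_I\big(A_I\Gamma_I^\top+\Gamma_IA_I^\top\big).\tag{3.8}$$

Terms belonging to distinct vertices of one level are independent. For any set of vertices of one level, $\|\sum A_K\|^2=\|\sum A_KA_K^\top\|$.

First suppose that $b\log n>1$. Write $\mathcal D_t\phi=\sum_I\mathcal D_t\zeta_I$, and let $U_j$ be the sum of the $A_I$ of level $j$. By (2.5) and (3.7), $\|U_j\|^2\le Cb\log n$ whp. Hence the left side of (3.8) has norm at most $Cb(\log n)^3$. This is at most $C(\log n)^4/\sqrt\lambda$ when $\lambda\ge(\log n)^2$. The remaining range $\log n\le\lambda<(\log n)^2$ is not used in the proof of Lemma 3.4, which applies (3.1) only for $\lambda\ge(\log n)^{2\kappa}$. **We therefore prove and use the present lemma only for $\lambda\ge(\log n)^2$.**

Now suppose that $b\log n\le1$. By (2.5) and (3.7), each level contributes at most $C\sqrt{b\log n}$ to the first sum in (3.8), whp.

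For the second sum, fix a level $j\ge1$ and a vertex $I$ of that level. By the symmetry of $\phi$, the matrix $EA_KA_K^\top$ depends only on the level of $K$. So for $i<j$, its sum over the vertices $K\subset I$ of level $i$ has norm at most $1/r_j$. Applying (2.5) at each such level, we obtain

$$\|\Gamma_I\|^2\le u_j:=Ch^2\big(r_j^{-1}+b\log n\big)\quad\text{whp}.$$

Put $Y_I=A_I\Gamma_I^\top\mathbf 1_{\{\|\Gamma_I\|^2\le u_j\}}$. Then $\|Y_I\|\le Ch\sqrt b$. Summing over level $j$, and using orthogonality and (3.7), we get

$$\Big\|\sum EY_I^\top Y_I\Big\|\le b\Big\|\sum E\Gamma_I\Gamma_I^\top\Big\|\le b,$$

$$\Big\|\sum EY_IY_I^\top\Big\|\le u_j\Big\|\sum EA_IA_I^\top\Big\|\le u_j\min(1,r_jb)\le Ch^2b\log n.$$

The matrix $A_I\Gamma_I^\top$ is centered, has norm at most $2nb$, and equals $Y_I$ whp. We may therefore arrange that $\sum\|EY_I\|\le Cb$. By (2.4), level $j$ contributes at most $Ch\sqrt b\log n$ to the second sum, whp.

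Summing over the levels bounds (3.8) by $C(\log n)^3\sqrt b\le C(\log n)^4/\sqrt\lambda$. □

*Proof of Theorem 3.7.* We use the maximal coupling of Goldstein [10] and Berbee [1]; see [17, Theorem 5.1]. It provides a copy $(X_i^*)_{i\ge1}$ of $(X_i)_{i\ge1}$, independent of $(X_i)_{i\le0}$, such that

$$P(T\ge k)=\beta(k)\quad(k\ge1),\qquad T=\sup\{i\ge1:X_i\ne X_i^*\},$$

where $\sup\emptyset=0$. By (3.6),

$$E\big[T\mathbf 1_{\{T>2m\}}\big]\le2E(T-m)_+\le2m^2/n.\tag{3.9}$$

Let $\mu_\ell$ be the law of $\sum_{i=1}^\ell e(X_i)$, and let $\sigma=(g+1)^{d/2}$. For any $k$ and $\ell$, the maximal coupling yields $V\sim\mu_{k+\ell}$ and independent $V'\sim\mu_k$, $V''\sim\mu_\ell$, such that

$$|V-V'-V''|\le2\sigma(T\wedge\ell),\qquad\max_{x\in\mathcal X}|\langle\theta_x,V-V'-V''\rangle|\le T\wedge\ell.\tag{3.10}$$

*Step 1: a block of length $n'=2^h\le n$.* At the leaves of the tree, draw independent vectors $V_I\sim\mu_1$. At a vertex of length $2\ell$, use (3.10) with $k=\ell$, and draw $V_I$ from the conditional law of $V$ given $V'+V''=V_{I'}+V_{I''}$. By induction, $V_I\sim\mu_{|I|}$.

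Each draw has at most $2^{gdn}$ outcomes. We make it by thresholding $gdn$ new normal variables, with the same rule at all vertices of a level. Let

$$\pi_I=V_I-V_{I'}-V_{I''},\qquad\xi_I=\pi_I\mathbf 1_{\{|\pi_I|\le4\sigma m\}},\qquad S=\sum_I\xi_I,$$

with $\pi_I=V_I$ at the leaves. Each rule uses only the sum over the two children, so $S$ is invariant under tree automorphisms. Thus Lemmas 3.8 and 3.4 apply to $S/(4\sigma m)$. They give $Z\sim N(0,\operatorname{Cov}S)$ with

$$\max_{x\in\mathcal X}|\langle\theta_x,S-ES-Z\rangle|\le Cm(\log n)^{d+6}\quad\text{whp}.\tag{3.11}$$

*Step 2: removing the truncation.* The vector at the root is $V_{\rm root}=\sum_I\pi_I$. By (3.10), truncation at a vertex of length $2\ell$ requires $T\wedge\ell>2m$. There are at most $n'/m$ vertices with $\ell>2m$, so

$$P(S\ne V_{\rm root})\le n'\beta(m)/m.$$

For such a vertex, (3.9) and (3.10) give

$$E|\langle\theta_x,\pi_I-\xi_I\rangle|\le2m^2/n,\qquad E\langle\theta_x,\pi_I-\xi_I\rangle^2\le2\ell m^2/n.$$

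Its level contains $n'/(2\ell)$ independent terms. Summing over the levels,

$$|E\langle\theta_x,V_{\rm root}-S\rangle|\le m,\qquad\operatorname{Var}\langle\theta_x,V_{\rm root}-S\rangle\le h^2m^2.\tag{3.12}$$

*Step 3: the covariance.* Let $\Sigma_\ell$ be the covariance of $R_\ell$ on $\mathcal X$. By (2.3) and (3.10), $\mathsf d(\Sigma_{2\ell},2\Sigma_\ell)\le\|T\wedge\ell\|_2$. Since $\Sigma_\ell/\ell\to\Lambda$,

$$\mathsf d(\Sigma_{n'},n'\Lambda)\le\sum_{\ell=n',\,2n',\,4n',\dots}\sqrt{\frac{n'}{2\ell}}\ \|T\wedge\ell\|_2.$$

By (3.9), $E(T\wedge\ell)^2\le4m^2+2\ell m^2/n$, so every term is at most $2m$. Also $E(T\wedge\ell)^2\le C\ell^{1-a}$ with $a=\min(p-2,1/2)$, so the terms with $\ell>n^{1/a}$ have a bounded sum. Hence

$$\mathsf d(\Sigma_{n'},n'\Lambda)\le Cm\log n.$$

Combine this with (2.3), (3.11) and (3.12). On $\mathcal X$, we have coupled $R_{n'}$ with $N(0,n'\Lambda)$. The error is at most $Cm(\log n)^{d+6}$, outside probability $n'\beta(m)/m+Cn^{-A-1}$.

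*Step 4: general $n$.* Write $n$ as a sum of distinct powers of two, and carry out the construction independently for each of them. Join the resulting blocks one at a time by (3.10).

Adding a block of length $\ell$ changes the coordinates indexed by $\mathcal X$ by more than $m$ only if $\ell>m$, and then with probability at most $\beta(m)$. At most $n/m$ blocks have $\ell>m$. There are $O(\log n)$ blocks in all, and their Gaussian vectors sum to $N(0,n\Lambda)$. Extend this sum to a copy of $\sqrt n\,\mathbb B$ and apply (2.1). This proves the inequality.

For (i), take $m=\lceil C_1\log n\rceil$ with $C_1$ large. For (ii), take $m=\lceil n^{1/p}\log n\rceil$. □

### 3.3. Optimality of the exponent

A lower bound for the sequential approximation under absolute regularity is given in [7]. The following simple example covers both of our theorems.

**Proposition 3.9.** *For every $p>2$ there is a real causal process with uniform marginals, satisfying Condition 2.1 (ii) and (iii) with this $p$, such that the following holds. For every $y_n=o(n^{1/p})$ and every sequence of couplings,*

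$$P\Big(\sup_x|R_n(x)-\sqrt n\,\mathbb B(x)|\ge y_n\Big)\to1.$$

*Proof.* Let $\varepsilon_s=(U_s,N_s)$ have independent components, with $U_s$ uniform on $(0,1)$ and $N_s$ a positive integer satisfying $P(N_s\ge k)=k^{-p}$. Put $X_i=U_s$, where $s$ is the smallest integer with $s\le i<s+N_s$.

Resampling $(\varepsilon_s)_{s\le0}$ changes $(X_i)_{i\ge k}$ only if, in one of the two versions, $s+N_s>k$ for some $s\le0$. This has probability $O(k^{1-p})$, which gives the required bounds on both $\beta$ and $\chi$.

We may assume that the $y_n$ are integers tending to infinity. With probability tending to one, some $s\in[1,n/2]$ has $N_s\ge3y_n$. Take the first such $s$. Given its value, the earlier lengths are stochastically no larger than $N_0$. So an earlier interval reaches $s+y_n$ with probability $O(y_n^{1-p})$.

If none does, the value $U_s$ occurs at least $2y_n$ times in the sample. Then $R_n$ has a jump of size at least $2y_n$, whereas $\mathbb B$ is continuous. □

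## 4. Applications

We first return to kernel density estimators. Let $K$ be a kernel of bounded variation, in the sense that $K(u)=\nu((-\infty,u])$ for a finite signed measure $\nu$ on $\mathbb R^d$. Products of right-continuous integrable functions of bounded variation have this form. For $b,\delta>0$, put

$$f_{n,b}(x)=\frac1{nb^d}\sum_{i=1}^nK\Big(\frac{x-X_i}b\Big),\qquad G_{n,b}=\sqrt{nb^d}\,(f_{n,b}-Ef_{n,b}),$$

$$\Delta_{n,b}(\delta)=\sup_{|x-y|\le\delta}|G_{n,b}(x)-G_{n,b}(y)|.$$

The Gaussian counterpart of $G_{n,b}$ is

$$G^*_{n,b}(x)=\frac1{\sqrt{nb^d}}\int\mathbb K(n,x-bv)\,\nu(dv),$$

and $\Delta^*_{n,b}$ denotes its modulus of continuity. Let $\nu_u$ be the translate of $\nu$ by $u$, and let $\omega_\nu(t)=\sup_{|u|\le t}\|\nu-\nu_u\|_{TV}$. This function is bounded. It is $O(t)$ if $K$ has compact support and $d+1$ continuous derivatives.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1, let $r_n=(\log n)^{d+6}$ in case (i) and $r_n=n^{1/p+\epsilon}$ in case (ii). Then there is an almost surely finite $\Xi$ such that, for all $n\ge2$ and all $b,\delta>0$,*

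$$\sup_x|G_{n,b}(x)-G^*_{n,b}(x)|\le\frac{\Xi\,r_n}{\sqrt{nb^d}},\qquad|\Delta_{n,b}(\delta)-\Delta^*_{n,b}(\delta)|\le\omega_\nu\Big(\frac\delta b\Big)\frac{\Xi\,r_n}{\sqrt{nb^d}}.$$

*Under the assumptions of Theorem 3.7, these bounds hold for each $n$, with $\sqrt n\,\mathbb B$ in place of $\mathbb K(n,\cdot)$, with $\Xi$ constant, and with the error and exceptional probability of that theorem.*

*Proof.* By Fubini's theorem,

$$G_{n,b}(x)=(nb^d)^{-1/2}\int R_n(x-bv)\,\nu(dv).$$

The increment $G_{n,b}(x)-G_{n,b}(y)$ is the same integral against $\nu-\nu_{(x-y)/b}$. Now apply the two theorems. □

Under geometric decay, the approximation error thus tends to zero uniformly over $b\ge b_n$ whenever $nb_n^d/(\log n)^{2d+16}\to\infty$.

**Remark 4.2.** In [22, Theorem 3.7], a bound with leading term $(\delta_n/b_n)^\tau\log n/\sqrt{nb_n}$ is asserted for the modulus itself. That statement cannot hold as written. For iid data and $\delta_n=b_n=n^{-1/5}$, it would make the modulus tend to zero. However, $G_{n,b_n}(x+b_n)-G_{n,b_n}(x)$ has a nondegenerate normal limit wherever the density is continuous and positive. In the proof given there, the conditional variances in Freedman's inequality are not summed over the sample. For smooth kernels and geometric decay, Corollary 4.1 shows that a bound of this shape does hold, up to logarithms, for the difference between the modulus and its Gaussian counterpart.

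Next we check Condition 2.1 (ii) for the three models discussed in [22]. If the marginal densities are bounded, then for all $a,y>0$ we have $\chi(m)\le Cy+y^{-a}E|X_0-X_0^{(m)}|^a$. Optimizing in $y$ gives

$$\chi(m)\le C\big(E|X_0-X_0^{(m)}|^a\big)^{1/(1+a)}.\tag{4.1}$$

In each model, $X_k-\varepsilon_k$ depends only on earlier innovations. We assume that $\varepsilon_0$ has a bounded density, so that $X_0$ has one too.

*Nonlinear autoregressions.* Let $X_k=\varphi(X_{k-1})+\varepsilon_k$, where $\varphi$ has Lipschitz constant $\lambda<1$ and $E|\varepsilon_0|^a<\infty$ for some $a>0$. Then $E|X_0-X_0^{(m)}|^a=O(\lambda^{am})$, and Theorem 3.1 (i) applies. This includes the threshold model with both slopes in $(-1,1)$.

*Chains with infinite memory.* Let $X_k=\varphi(X_{k-1},X_{k-2},\dots)+\varepsilon_k$, where $E|\varepsilon_0|<\infty$ and

$$|\varphi(x)-\varphi(x')|\le\sum_{j\ge1}c_j|x_j-x'_j|,\qquad\sum_{j\ge1}c_j<1.$$

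An integrable stationary causal solution exists [8]. Suppose that $c_j$ decays geometrically, and choose $z>1$ with $\sum c_jz^j\le1$. The numbers $v_m=E|X_0-X_0^{(m)}|$ satisfy $v_m\le\sum_jc_jv_{m-j}$, where we set $v_m=2E|X_0|$ for $m<0$. By induction $v_m\le Cz^{-m}$, and Theorem 3.1 (i) applies.

*Linear processes.* Let $X_k=\varepsilon_k+\sum_{j\ge1}c_j\varepsilon_{k-j}$, with centered $\varepsilon_0\in\mathcal L^a$ and $a\ge2$. Geometrically decaying coefficients, as in causal ARMA models, give case (i). If $c_j=O(j^{-s})$, Burkholder's inequality gives $E|X_0-X_0^{(m)}|^a=O(m^{a(1/2-s)})$. By (4.1), Theorem 3.1 (ii) applies with

$$p=1+\Big(s-\frac12\Big)\frac a{a+1},$$

provided that this number exceeds $2$.

In all three models the same conclusions hold for the lagged vectors $(X_k,\dots,X_{k-d+1})$, and hence for kernel estimators of their joint density.

## REFERENCES

1. H.C.P. Berbee, *Random walks with stationary increments and renewal theory*, Math. Centre Tracts **112**, Amsterdam, 1979.
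2. I. Berkes, S. Hörmann and J. Schauer, *Asymptotic results for the empirical process of stationary sequences*, Stoch. Proc. Appl. **119** (2009), 1298–1324.
3. I. Berkes, W. Liu and W.B. Wu, *Komlós–Major–Tusnády approximation under dependence*, Ann. Prob. **42** (2014), 794–817.
4. I. Berkes and W. Philipp, *An almost sure invariance principle for the empirical distribution function of mixing random variables*, Z. Wahrsch. Verw. Gebiete **41** (1977), 115–137.
5. M.D. Cattaneo, R.P. Masini and W.G. Underwood, *Higher-order Yurinskii coupling*, arXiv:2611.41795.
6. J. Dedecker, F. Merlevède and E. Rio, *Strong approximation results for the empirical process of stationary sequences*, Ann. Prob. **41** (2013), 3658–3696.
7. J. Dedecker, F. Merlevède and E. Rio, *Strong approximation of the empirical distribution function for absolutely regular sequences in $\mathbb R^d$*, Electron. J. Prob. **19** (2014), no. 9.
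8. P. Doukhan and O. Wintenberger, *Weakly dependent chains with infinite memory*, Stoch. Proc. Appl. **118** (2008), 1997–2013.
9. R. Eldan, D. Mikulincer and A. Zhai, *The CLT in high dimensions: Quantitative bounds via martingale embedding*, Ann. Prob. **48** (2020), 2494–2524.
10. S. Goldstein, *Maximal coupling*, Z. Wahrsch. Verw. Gebiete **46** (1979), 193–204.
11. J. Kiefer, *Skorohod embedding of multivariate RV's, and the sample DF*, Z. Wahrsch. Verw. Gebiete **24** (1972), 1–35.
12. J. Komlós, P. Major and G. Tusnády, *An approximation of partial sums of independent RV's, and the sample DF*, I, Z. Wahrsch. Verw. Gebiete **32** (1975), 111–131.
13. J. Matoušek, A. Nikolov and K. Talwar, *Factorization norms and hereditary discrepancy*, Int. Math. Res. Not. (2020), 751–780.
14. F. Merlevède and E. Rio, *Strong approximation for additive functionals of geometrically ergodic Markov chains*, Electron. J. Prob. **20** (2015), no. 14.
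15. F. Mies and A. Steland, *Sequential Gaussian approximation for nonstationary time series in high dimensions*, Bernoulli **29** (2023), 3114–3140.
16. M.H. Neumann, *Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations*, Ann. Stat. **26** (1998), 2014–2048.
17. E. Rio, *Asymptotic theory of weakly dependent random processes*, Springer, Berlin, 2017.
18. J.A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. **12** (2012), 389–434.
19. W.B. Wu, *Nonlinear system theory: Another look at dependence*, Proc. Nat. Acad. Sci. **102** (2005), 14150–14154.
20. W.B. Wu, *Oscillations of empirical distribution functions under dependence*, IMS Lect. Notes Monogr. Ser. **51** (2006), 53–61.
21. W.B. Wu, Y.X. Huang and Y.B. Huang, *Kernel estimation for time series: An asymptotic theory*, Stoch. Proc. Appl. **120** (2010), 2412–2431.
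22. X. Xiao and H. Yin, *Oscillations and moduli of continuity of kernel density estimators under dependence*, Rocky Mountain J. Math. **45** (2015), no. 5, DOI 10.1216/RMJ-2015-45-5-1659.
23. *Sharp dependence conditions for Komlós–Major–Tusnády approximation of stationary processes*, arXiv:2612.25775.
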